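# A Short Proof of Constant Regret for the Continuous-Time Nesterov Accelerated Gradient Method in Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a simpler proof of the theorem of Sun and Hu that the Online Continuous-Time Nesterov Accelerated Gradient method (OCT-NAG) has static regret at most $c/\sigma$, with $c$ independent of the horizon $T$. The original proof bounds a sign-indefinite Lyapunov function from below by means of the instantaneous minimizers. We observe that the indefinite term is a positive multiple of the derivative of the regret, so it can be dropped at the time when the regret is largest. The resulting proof takes a few lines, works in any dimension, and uses only two of the four original assumptions. We also recover the dynamic regret bounds, improve the static regret of the distributed algorithm from $O(\sqrt T)$ to $o(\sqrt T)$, and show that the condition on the scaling exponent is sharp.

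## I. Introduction

Online convex optimization concerns decisions made against a cost that changes with time. An algorithm is judged by its regret, the excess of its accumulated cost over that of a comparator. In discrete time with bounded gradients, the static regret can be made $O(\sqrt T)$ for convex costs [2] and $O(\log T)$ for strongly convex or exp-concave costs [3].

Smaller bounds are possible in continuous time. In [4], building on [5], bounds independent of $T$ were obtained for first-order regularized dynamics. In [6], such bounds were studied through passivity.

The Nesterov Accelerated Gradient method also has a continuous-time theory. In [7], it was modeled by a second-order differential equation. In [8], a family of such equations, with their energy functions, was derived from the Bregman Lagrangian. In [9], this viewpoint gave constant regret for learning with time-varying features. Acceleration for a fixed cost was related to the regret of an auxiliary first-order learner in [10] and, in continuous time, in [11]. Accelerated tracking of time-varying costs in discrete time was recently studied in [12].

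In [1], Sun and Hu applied the equation of [8] to time-varying convex costs. Their main result, [1, Theorem 1], is a constant static regret under four boundedness assumptions. Theirs is the only proof of it that we know. It has two parts: a derivative estimate for the energy of [8], and a lower bound on that energy, which can be negative in the online setting.

This leads to the question addressed here: *Can the constant regret be proved without any lower bound on the energy, and which assumptions then remain?*

The contributions are the following.

(1) We prove [1, Theorem 1] from one differential inequality for the regret, evaluated at a maximum point. The derivative estimate is that of [8] and [1], derived here in one line. The second part of the original proof disappears, together with two assumptions. The whole argument is in Section III-C.

(2) As complements, we recover the other theorems of [1]. For the distributed algorithm, we repair a step of the original derivation and obtain a better rate.

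(3) We show by examples that the class of admissible costs is strictly enlarged, and that the condition $m<-1$ on the scaling exponent cannot be relaxed.

Section II fixes the notation. Sections III and IV treat the centralized and distributed algorithms. Section V contains the examples, and Section VI concludes.

## II. Notations and Preliminaries

**Notations**: We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\nabla$ for the gradient in the decision variable, and $\partial_t$ for the partial derivative in time. The vector $1_N$ has $N$ entries equal to one.

**Graph Theory**: Let $L$ be the Laplacian of a connected undirected graph on $N$ vertices with weights $a_{ij}\ge0$. The matrix $\tilde L=L\otimes I_n$ is symmetric and positive semidefinite, and its kernel is $\{1_N\otimes z: z\in\mathbb R^n\}$.

**Convex Optimization**: A differentiable convex function satisfies $f(x)-f(z)\le\langle\nabla f(x),x-z\rangle$.

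## III. Online Continuous-Time Nesterov Accelerated Gradient

### A. Problem Formulation and Regrets

Let $T_0\ge0$. Let $f_t(x)$ be convex in $x\in\mathbb R^n$ and continuously differentiable in $(t,x)$ for $t\ge T_0$. The setting of [1, Section III] is $n=1$. Denote by $\tilde x(T)$ a minimizer of $\int_{T_0}^Tf_t(x)\,dt$, and by $x_t^*$ a minimizer of $f_t$. The static and dynamic regrets of a trajectory $x(t)$ are

$$
\mathcal R_s(T)=\int_{T_0}^T\big(f_t(x(t))-f_t(\tilde x(T))\big)dt,\qquad
\mathcal R_d(T)=\int_{T_0}^T\big(f_t(x(t))-f_t(x_t^*)\big)dt .
$$

### B. Algorithm

The OCT-NAG dynamics of [1] are

$$
\ddot x+(e^{\alpha_t}-\dot\alpha_t)\dot x+e^{2\alpha_t+\beta_t}\nabla f_t(x)=0, \tag{1}
$$

with the scaling conditions

$$
e^{\alpha_t+\beta_t}=\sigma+\dot\beta_te^{\beta_t},\qquad e^{\beta_t}=(t+b_0)^m. \tag{2}
$$

Here $\sigma>0$, $m<0$ and $b_0>(-m/\sigma)^{1/(1-m)}$, so that (2) defines $\alpha_t$. As in [1], $x(t)$ denotes a solution on $[T_0,\infty)$, with arbitrary initial position and velocity.

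### C. Static Regret

We list the four assumptions of [1] with their original numbers. Only Assumptions 2 and 4 are used in this subsection.

*Assumption 1:* The minimizers $x_t^*$ exist and are bounded uniformly in $t$.

*Assumption 2:* The minimizers $\tilde x(T)$ exist, and $\|\tilde x(T)\|\le\tilde c$ for all $T>T_0$.

*Assumption 3:* The functions $f_t$ are bounded on each bounded set, uniformly in $t$.

*Assumption 4:* There is $\ell>0$ with $|\partial_tf_t(x)|\le\ell$ for all $t$ and $x$.

Let $m<-1$. Fix $z\in\mathbb R^n$ and put

$$
r(t)=f_t(x(t))-f_t(z),\qquad R(t)=\int_{T_0}^tr(s)\,ds,\qquad y=x-z+e^{-\alpha_t}\dot x .
$$

With $g=\nabla f_t(x(t))$, equation (1) reads $\dot y=-e^{\alpha_t+\beta_t}g$. Convexity gives $r\le\langle g,x-z\rangle$. The chain rule and Assumption 4 give $\dot r\le\langle g,\dot x\rangle+2\ell$. Hence, by (2),

$$
\frac{d}{dt}\big(\sigma R+e^{\beta_t}r\big)
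=e^{\alpha_t+\beta_t}\big(r+e^{-\alpha_t}\dot r\big)
\le e^{\alpha_t+\beta_t}\langle g,y\rangle+2\ell e^{\beta_t}
=-\frac{d}{dt}\frac{\|y\|^2}{2}+2\ell e^{\beta_t}. \tag{3}
$$

Integrating and using $r=\dot R$, we obtain for all $t\ge T_0$

$$
\sigma R(t)+e^{\beta_t}\dot R(t)\le K(z):=\frac{\|y(T_0)\|^2}{2}+e^{\beta_{T_0}}|r(T_0)|+\frac{2\ell\,(T_0+b_0)^{m+1}}{|m+1|}. \tag{4}
$$

Let $t^*$ maximize $R$ on $[T_0,T]$. If $t^*=T_0$, then $R(t^*)=0$. Otherwise $\dot R(t^*)\ge0$, because $R(t)\le R(t^*)$ to the left of $t^*$, and we apply (4) at $t^*$. In both cases

$$
\sigma R(T)\le\sigma R(t^*)\le K(z). \tag{5}
$$

The function $K$ is continuous in $z$ and does not involve $T$. Choosing $z=\tilde x(T)$ and using Assumption 2 completes the proof of the following theorem.

**Theorem 1:** *Let Assumptions 2 and 4 hold, and let (2) hold with $\sigma>0$ and $m<-1$. Then every solution of (1) satisfies*

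$$
\mathcal R_s(T)\le\frac c\sigma\quad\text{for all }T>T_0,
$$

*where $c=\max_{\|z\|\le\tilde c}K(z)$ is a positive constant independent of $T$.*

**Remark 1:** Theorem 1 contains [1, Theorem 1], with the same parameters and initial data. For given $m$ and $b_0$, the constant $c$ involves $\sigma$ only through $e^{-\alpha_{T_0}}\dot x(T_0)$, as does the constant of [1]. In particular, $c$ is independent of $\sigma$ when the trajectory starts at rest.

**Remark 2:** The energy used in [8] and [1] is $V_z=\frac12\|y\|^2+e^{\beta_t}r$, and (3) is equivalent to [1, Eq. (15)]. Its arrangement here, in which $y$ follows a gradient flow driven by the gradients at $x$, is in the spirit of [10] and [11].

The difference lies in the treatment of $e^{\beta_t}r$. In [1] it is an error term at the terminal time. To control it, that proof introduces $x_t^*$, bounds $V_z$ from below [1, Eqs. (14), (17)], and bounds the gap between the instantaneous and offline minimizers by Assumptions 1–3 [1, Eq. (22)]. The resulting term is then carried through [1, Eqs. (19), (23)–(25)]. Here all of this is replaced by the sign of a derivative at a maximum, a classical device for scalar differential inequalities. No lower bound on any cost is used, and $x_t^*$ does not appear.

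### D. Dynamic Regret

The argument also covers the second scaling of [1]. For $p\ge0$, let

$$
e^{\alpha_t+\beta_t}=\sigma(t+b_0)^p+\dot\beta_te^{\beta_t}>0,\qquad e^{\beta_t}=(t+b_0)^m, \tag{6}
$$

and take $R(t)=\int_{T_0}^t(s+b_0)^pr(s)\,ds$. Then (3) is unchanged, so $\sigma R+e^{\beta_t}r\le K(z)$. Since $r$ has the sign of $\dot R$, (5) follows again.

Under Assumptions 1–3 there is a constant $c_1$ with $f_t(\tilde x(T))-f_t(x_t^*)\le c_1$ for all $t$ and $T$. Adding the weighted integral of this gap to $R(T)$ gives the next result.

**Theorem 2:** *Let Assumptions 1–4 and (6) hold, with $m<-1$. Then for all $T>T_0$,*

$$
\int_{T_0}^T(t+b_0)^p\big(f_t(x(t))-f_t(x_t^*)\big)dt\le c_1\int_{T_0}^T(t+b_0)^p\,dt+\frac c\sigma .
$$

**Remark 3:** The case $p=0$ is [1, Theorem 2], and the case $p\ge1$ is [1, Theorem 3].

## IV. Distributed Online Continuous-Time Nesterov Accelerated Gradient

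### A. Problem Formulation and Regrets

Consider $N$ agents on a connected undirected graph. Agent $i$ has a state $\mathbf x_i\in\mathbb R^n$ and a convex cost $f_{i,t}$, with the regularity of Section III-A. Put $f_t=\sum_if_{i,t}$ and $F_t(\mathbf x)=\sum_if_{i,t}(\mathbf x_i)$, and define $\tilde x(T)$ and $x_t^*$ from $f_t$ as before. The static regret is

$$
\mathcal R_{s,dis}(T)=\frac1N\sum_{j=1}^N\int_{T_0}^T\big(f_t(\mathbf x_j(t))-f_t(\tilde x(T))\big)dt .
$$

The dynamic regret $\mathcal R_{d,dis}(T)$ has $x_t^*$ in place of $\tilde x(T)$.

### B. Algorithm

With $k_1>0$ and the scaling (2), the distributed algorithm of [1] is

$$
\ddot{\mathbf x}+(2e^{\alpha_t}-\dot\alpha_t)\dot{\mathbf x}+e^{2\alpha_t+\beta_t}\nabla F_t(\mathbf x)+k_1e^{2\alpha_t}\tilde L\mathbf x=0. \tag{7}
$$

The next three assumptions collect [1, Assumptions 5–10].

*Assumption 5:* The points $x_t^*$, $\tilde x(T)$ and a minimizer of each $f_{i,t}$ exist and lie in a fixed ball.

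*Assumption 6:* The functions $f_{i,t}$ are bounded on each bounded set, uniformly in $t$, and $|\partial_tF_t(\mathbf x)|\le\ell$ for all $t$ and $\mathbf x$.

*Assumption 7:* Along a curve with $\|x(t)\|\le a_1\sqrt t+b_1$, one has $\|\nabla f_{i,t}(x(t))\|\le a_2t^{m_0}+b_2$ for all $i$, with constants $a_2$, $b_2$ and $m_0$.

A negative $m_0$ may be replaced by $0$, so we take $m_0\ge0$.

### C. Static Regret

Let $m<-1$. Below, $C$ denotes constants independent of $t$ and $T$. Write $\tau=t+b_0$ and $w=e^{\alpha_t+\beta_t}=\sigma+m\tau^{m-1}$, so that $0<w(T_0)\le w\le\sigma$. Put

$$
\mathbf z=1_N\otimes\tilde x(T),\quad u=\mathbf x-\mathbf z,\quad v=e^{-\alpha_t}\dot{\mathbf x},\quad g=\nabla F_t(\mathbf x),\quad r=F_t(\mathbf x)-F_t(\mathbf z),
$$

and $R(t)=\int_{T_0}^tr\,ds$. Then (7) becomes

$$
\dot u=e^{\alpha_t}v,\qquad \dot v=-e^{\alpha_t}(2v+k_1\tilde Lu)-wg. \tag{8}
$$

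Let $W=\frac12\big(\|u+v\|^2+\|u\|^2+k_1\langle u,\tilde Lu\rangle\big)$, the quadratic part of the energy in [1]. By (8),

$$
\dot W=-w\langle g,u+v\rangle-e^{\alpha_t}\big(\|v\|^2+k_1\langle u,\tilde Lu\rangle\big)\le-w\langle g,u+v\rangle .
$$

Repeat (3) with $W$ in place of $\|y\|^2/2$, and keep the convexity gap $D=\langle g,u\rangle-r\ge0$. After integration,

$$
\sigma R+e^{\beta_t}\dot R+W+\int_{T_0}^twD\,ds\le C. \tag{9}
$$

As in (5), this gives $R(T)\le C$. It remains to estimate the cost of disagreement.

Assumptions 5 and 6 give $r\ge-C$, so (9) yields $W+\int_{T_0}^twD\,ds\le C\tau$. In particular $\|\mathbf x\|\le C\sqrt\tau$, and Assumption 7 gives

$$
\|\nabla f_{i,t}(\mathbf x_j)\|\le C\tau^{m_0}\quad\text{for all }i,j. \tag{10}
$$

For every unit vector $\xi$, convexity and Assumption 6 give

$$
\langle g,\xi\rangle\le D+F_t(\mathbf z+\xi)-F_t(\mathbf z)\le D+C .
$$

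Thus $\|g\|\le D+C$, and so $\int_{T_0}^tw\|g\|\,ds\le C\tau$.

Let $P$ be the orthogonal projection onto $S=(\ker\tilde L)^\perp$, and let $q=(Pu,Pv)$. Then $\|\mathbf x_i-\mathbf x_j\|\le2\|q\|$, and by (8),

$$
\dot q=e^{\alpha_t}Hq-w\,(0,Pg),\qquad H=\begin{pmatrix}0&I\\-k_1\tilde L&-2I\end{pmatrix}\ \text{ on }S\times S .
$$

Each eigenvalue $\zeta$ of $H$ solves $\zeta^2+2\zeta+k_1\lambda=0$ for some eigenvalue $\lambda>0$ of $L$, and so has negative real part. Hence $\|e^{sH}\|\le Ce^{-\mu s}$ for $s\ge0$ and some $\mu>0$. Variation of constants gives $\|q\|\le C\psi$, where $\psi\ge0$ solves

$$
\dot\psi=-\mu e^{\alpha_t}\psi+w\|g\|,\qquad\psi(T_0)=\|q(T_0)\| .
$$

Integrating this equation, we find

$$
\int_{T_0}^te^{\alpha_s}\|q\|\,ds\le C\Big(\psi(T_0)+\int_{T_0}^tw\|g\|\,ds\Big)\le C\tau. \tag{11}
$$

Suppose, as in [1], that $m\le-2m_0$. Then $m+m_0\le m/2<-1/2$. By convexity, (10) and the identity $\tau^{m_0}=\tau^{m+m_0}e^{\alpha_t}/w$,

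$$
\mathcal R_{s,dis}(T)=R(T)+\frac1N\sum_{i,j}\int_{T_0}^T\big(f_{i,t}(\mathbf x_j)-f_{i,t}(\mathbf x_i)\big)dt
\le C+C\int_{T_0}^T\tau^{m+m_0}e^{\alpha_t}\|q\|\,dt .
$$

The weight $\tau^{m+m_0}$ is decreasing, so integration by parts and (11) prove the following.

**Theorem 3:** *Let Assumptions 5–7 and (2) hold, with $m<-1$ and $m\le-2m_0$. Then every solution of (7) satisfies, for all $T>T_0$,*

$$
\mathcal R_{s,dis}(T)\le C\Big(1+\int_{T_0}^T(t+b_0)^{m+m_0}\,dt\Big). \tag{12}
$$

*The right-hand side is $o(\sqrt T)$, and it is bounded if $m<-1-m_0$.*

**Remark 4:** The bound in [1, Theorem 4] is at least $\varpi/\sigma+\delta\sqrt{T-T_0}$, where $\delta>0$ and $\varpi$ is an unspecified constant that may be enlarged. It therefore follows from (12). The derivation in [1] uses $(\int_{T_0}^T\varphi\,dt)^2\le\int_{T_0}^T\varphi^2dt$ for the disagreement, which omits a factor $T-T_0$. With that factor restored, it gives a bound linear in $T$. This is why (11) is proved directly from the dynamics.

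### D. Dynamic Regret

Assumptions 5 and 6 give $f_t(\tilde x(T))-f_t(x_t^*)\le C$. Hence $\mathcal R_{d,dis}(T)\le\mathcal R_{s,dis}(T)+C(T-T_0)$. Together with (12), this yields [1, Theorem 5].

## V. Examples

### A. Costs Violating Assumptions 1 and 3

Let $\theta(t)$ be smooth and unbounded, with $|\dot\theta|\le1$, and let it vanish on at least three quarters of every interval $[T_0,T]$. Widely separated bumps of increasing height have these properties. Take

$$
f_t(x)=\sqrt{1+(x-\theta(t))^2},\qquad x\in\mathbb R .
$$

Assumption 4 holds with $\ell=1$. For $x\ge1$, the time average of $\nabla f_t(x)$ over $[T_0,T]$ is at least $\frac{3}{4\sqrt2}-\frac14>0$. Likewise it is negative for $x\le-1$. So Assumption 2 holds with $\tilde c=1$, and Theorem 1 applies. Assumptions 1 and 3 both fail, since $x_t^*=\theta(t)$ and $f_t(0)$ are unbounded.

### B. Sharpness of the Condition $m<-1$

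Let (2) hold with $-1\le m<0$. Put

$$
x(t)=\sin t,\qquad y=x+e^{-\alpha_t}\dot x,\qquad g(t)=-\dot y/w,\qquad w=e^{\alpha_t+\beta_t}.
$$

As $t\to\infty$, we have $w\to\sigma$ and $\dot w\to0$, while $e^{-\alpha_t}$ and its first two derivatives tend to zero. Hence $y$ and $g$ are bounded, and $\dot g=\sigma^{-1}\sin t+o(1)$.

Choose a smooth, compactly supported $\phi$ with $\phi(x)=x$ on $[-2,2]$, and set

$$
f_t(x)=M\max(|x|-1,0)^3+g(t)\phi(x).
$$

For large $M$ every $f_t$ is convex, because $\phi''=0$ on $[-2,2]$ and the first term has second derivative at least $6M$ elsewhere. The first term is coercive, and $g\phi$ and $\dot g\phi$ are bounded, so Assumptions 1–4 all hold. Since $\nabla f_t(\sin t)=g(t)$, the curve $x(t)$ solves (1).

For $z=0$ we have $r=g\sin t$, and the computation (3) becomes the identity

$$
\frac d{dt}\Big(\sigma R+e^{\beta_t}r+\frac{y^2}{2}\Big)=e^{\beta_t}\dot g\sin t=(t+b_0)^m\big(\sigma^{-1}\sin^2t+o(1)\big).
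$$

The terms $e^{\beta_t}r$ and $y^2$ are bounded. Therefore

$$
\mathcal R_s(T)\ge R(T)\sim\frac1{2\sigma^2}\int_{T_0}^T(t+b_0)^m\,dt\longrightarrow\infty .
$$

## VI. Conclusions

This paper proved the constant static regret of OCT-NAG by evaluating the inequality $\sigma R+e^{\beta_t}\dot R\le K$ at a maximum of $R$. Beyond convexity, the proof needs only bounded offline minimizers and a bounded time derivative of the cost. The same step gives the dynamic regret bounds and, with an estimate of the disagreement, an $o(\sqrt T)$ static regret for the distributed algorithm. We have not determined whether the distributed regret is bounded for every $m<-1$.
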